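# Optimal Confidence Balls with Control Variates in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence balls for the mean of a random vector in an arbitrary $d$-dimensional normed space, given a control variate. The ball must be valid even if the control variate is biased, and should be small if it is not. We determine the best trade-off over all norms under a bound on $l$-th moments. With an unbiased control variate, constant accuracy takes $O(d^{2/3})$ samples if $l\ge4$ and $O(d^{l/(2l-2)})$ samples if $2<l<4$. Without one it takes order $d$ samples. Both exponents are optimal, and for $l\le2$ no polynomial saving is possible. In particular, under finite variance in the $\ell_1$ norm, certifying that a mean is zero is nearly as hard as estimating it. For biased control variates we obtain savings in every norm when $l>2$, and we find the whole trade-off curve in the $\ell_1$ norm up to factors $d^{o(1)}$.

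## 1 Introduction

Surveys and model audits usually estimate many quantities at once, such as the error of a regressor in each of $d$ districts. From $m$ samples, the classical confidence ball has radius of order $\sqrt{d/m}$. The number of expensive labels therefore grows linearly with $d$.

Zhao, Yeh and Ermon (2020) proposed to use a prediction with known mean as a control variate, and to bound the mean of the residual by its order statistics. Their bound holds in every norm under a tail condition called resilience. It contains the norm of an individual residual, however, so it does not shrink to zero as data accumulate. They asked for better trade-offs or a proof that none exist.

We answer this question in the multi-dimensional setting. Suppose that the control variate is right on average, but the algorithm does not know this. How small a ball can it certify? There are three regimes, depending on the number $l$ of bounded moments.

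- For $l\ge4$, radius $d^{1/4}m^{-1/2}+d^{1/2}m^{-3/4}$ is achievable in every norm, and this is optimal up to a constant. This is the rate for testing whether two discrete distributions are equal (Chan et al., 2014). No normed space is harder than that one example.
- For $2<l<4$, the second term becomes $d^{1/2}m^{-1+1/l}$. This is optimal up to a factor $d^{o(1)}$.
- For $l\le2$, no algorithm improves on the minimax radius in the $\ell_1$ norm by more than a factor $d^{o(1)}$.

The algorithm keeps the order statistics step of Zhao et al. and adds a quadratic statistic in the geometry of John's ellipsoid. The lower bound uses a cascade of moment-matching steps. It transfers a bias spread over many coordinates to rarer and rarer events, until they are too rare to be observed.

## 2 Problem Setup

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and dual unit ball $K$. We observe $m$ i.i.d. copies of a pair $(Y,\tilde Y)$ of vectors, where $\mathbb E[\tilde Y]$ is known. An algorithm outputs a center $\hat\mu$ and a radius $c$. It is *valid* if
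$$\Pr\big[\|\hat\mu-\mathbb E[Y]\|>c\big]\le\zeta .$$
Write $Z=Y-\tilde Y$ for the residual and $\mu=\mathbb E[Z]$ for the bias of the control variate. For $1<l<\infty$, let $\mathcal P_l(\sigma)$ be the class of distributions with
$$\mathbb E|\langle v,Z-\mu\rangle|^l\le\sigma^l\qquad\text{for all }v\in K .$$
This restricts one-dimensional projections only. The covariance is unknown.

**Definition 1** (Steinhardt, Charikar and Valiant, 2018). $Z$ is *$s$-resilient* if $\|\mathbb E[Z\mid B]-\mu\|\le s(\epsilon)$ for every $\epsilon\in[0,1)$ and every event $B$ with $\Pr[B]\ge1-\epsilon$. The event may involve auxiliary randomness.

Hölder's inequality on the complement of $B$ shows that every member of $\mathcal P_l(\sigma)$ is resilient with
$$s(\epsilon)=\sigma\epsilon^{1-1/l}/(1-\epsilon).\tag{1}$$

For upper bounds we choose coordinates in which the smallest ellipsoid containing $K$ is the unit ball of the Euclidean norm $|\cdot|$. By John's theorem (John, 1948), there is a probability measure $\nu$ on $K$ such that
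$$|x|^2=d\int\langle v,x\rangle^2\,d\nu(v).\qquad\text{In particular, }\ \|x\|\le|x|\le\sqrt d\,\|x\|.\tag{2}$$
Throughout, $G$ is a standard Gaussian vector and $C$ denotes constants depending at most on $\zeta$.

### 2.1 Baseline Estimators and Optimality

For $l\ge2$, Eq. (2) gives $\mathbb E\|\bar Z-\mu\|^2\le\sigma^2d/m$. The empirical mean therefore yields radius $C\sigma\sqrt{d/m}$. Gaussian data in the Euclidean norm show that this is minimax optimal.

For $l\le2$ we use the median of means. For a scalar variable in $\mathcal P_l(\sigma)$ and $1\le h\le m/C$, its error is at most $C\sigma(h/m)^{1-1/l}$ with probability $1-e^{-h}$ (Bubeck, Cesa-Bianchi and Lugosi, 2013). Apply it in each direction of a $1/2$-net of $K$, which has at most $5^d$ points. Any center consistent with all these estimates gives radius $C\sigma(d/m)^{1-1/l}$ when $m\ge Cd$.

### 2.2 Control Variates

We measure the value of a control variate as follows, normalizing $\sigma=1$.

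**Definition 2.** The *optimal radius* $c_l^*(b)$ is the infimum of all $r$ for which some algorithm has both of these properties:

1. It is valid with $\zeta=0.1$ for every $Z\in\mathcal P_l(1)$.
2. It outputs $c\le r$ with probability at least $0.9$ whenever, in addition, $\|\mu\|\le b$.

The rate for unbiased control variates will be
$$\rho_l=\begin{cases}(d/m)^{1-1/l},&1<l<2,\\ d^{1/4}m^{-1/2}+d^{1/2}m^{-1+1/l},&2\le l\le4,\\ d^{1/4}m^{-1/2}+d^{1/2}m^{-3/4},&l\ge4.\end{cases}$$

## 3 Control Variates Ball Estimation

### 3.1 Estimation by Order Statistics and Whitening

The algorithm takes $m\ge10$ residuals, a resilience function $s$, and a number $\sigma\in(0,\infty]$ such that $Z\in\mathcal P_2(\sigma)$. The choice $\sigma=\infty$ imposes no condition. There are two tuning parameters, an order $1\le k\le m/2$ and a radius $\beta\ge0$. The default is $k=1$, $\beta=0$. Put $\delta=\zeta/4$ and $\gamma=12/\delta$.

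**1) Trim.** Sort the residuals by $|\cdot|$, breaking ties at random. Let $R$ be the $k$-th largest length, and remove the $k$ longest residuals. Let $\epsilon$ be the $1-\delta$ quantile of $\mathrm{Beta}(k,m-k+1)$. From the remaining residuals form five disjoint random blocks $X^1,\dots,X^5$, each of size $n=\lfloor(m-k)/5\rfloor$.

**2) Whiten.** With $\Delta_i=X_i^1-X_i^2$, set
$$\hat\Sigma=\frac1{2n}\sum_i\Delta_i\Delta_i^\top,\qquad\lambda=\min\Big\{\frac1{2n}\sum_i\|\Delta_i\|^2,\ \frac{\sigma^2}{\delta(1-\epsilon)}\Big\},\qquad A=(I+\hat\Sigma/\lambda)^{-1}.$$
Read $\hat\Sigma/\lambda$ as $0$ if $\lambda=0$. Write $|x|_A^2=x^\top Ax$.

**3) Fit.** Let $\theta$ minimize $|\bar X^3-\theta|_A$ subject to $\|\theta\|\le\beta$, where $\bar X^3$ is the mean of the third block.

**4) Certify.** With $q_{ij}=(X_i^4-\theta)^\top A(X_j^5-\theta)$, set
$$T=\frac1{n^2}\sum_{i,j}q_{ij},\qquad\hat H=\frac1{n^2}\sum_{i,j}q_{ij}^2,\qquad\hat a=\max\Big\{2T,\ \frac{\gamma\sqrt{2\hat H}}n,\ \frac{4\gamma^2R^2}{n^2}\Big\}.$$
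Output $\hat\mu=\mathbb E[\tilde Y]$ and $c=s(\epsilon)+\|\theta\|+\sqrt{2\hat a}$.

**Proposition 1.** *For every norm and all $k,\beta$, the algorithm is valid for every $s$-resilient $Z\in\mathcal P_2(\sigma)$.*

All proofs are in Section 7.

When $m<d$, the matrix $\hat\Sigma$ can be a poor estimate of the covariance. The algorithm does not need a good one. A functional $v\in K$ has small length and small variance, so $A$ cannot hide a bias in its direction. At the same time, $A$ removes the large eigenvalues that would make $T$ noisy.

### 3.2 Size of the Confidence Ball

**Theorem 1.** *Let $l\ge2$. Suppose that $\mathbb E|\langle v,Z\rangle|^l\le\tau^l$ for all $v\in K$, and that $\min\{\sigma^2,\mathbb E\|Z\|^2\}\le\tau^2$. In every norm, with probability at least $1-\zeta$, the default algorithm outputs*
$$c\le s(\epsilon)+C\big(|\mu|+\tau\rho_l\big),\qquad\text{where }\epsilon\le\frac{\log(4/\zeta)}m .$$

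For an unbiased control variate with $Z\in\mathcal P_l(\sigma)$, take $\tau=\sigma$ and use Eq. (1). This gives $c\le C\sigma\rho_l$.

One may also take $\tau=(\mathbb E\|Z\|^l)^{1/l}$, which the algorithm need not know. A more accurate predictor therefore gives a smaller ball. The assumed tail bound then enters only through the dimension-free term $s(\epsilon)$, as in the bound of Zhao et al.

Two standard devices complete the method. Taking the median radius over $O(\log(1/\zeta))$ disjoint subsamples gives absolute constants, with $m$ replaced by $m/\log(2/\zeta)$. Running a baseline as well, each at level $\zeta/2$, and reporting the smaller ball ensures that a poor control variate costs only a constant factor.

### 3.3 Biased Control Variates

The term $|\mu|$ in Theorem 1 can be as large as $\sqrt d\,\|\mu\|$. Larger values of $k$ and $\beta$ tolerate much more bias. For $l\ge2$, define
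$$\phi_l(b)=\Big(b\sqrt{d/m}+b^{\frac{l-2}{l-1}}\,\frac dm\Big)^{1/2}.$$

**Theorem 2.** *Let $l\ge2$, $m\ge10$ and $m^{-1+1/l}\le b\le1$. Put $w=\mathbb E\|G\|_*/\sqrt d$. In every norm,*
$$c_l^*(b)\le C\big(b+\rho_l+w^{1/2}\log^{1/4}(2d)\,\phi_l(b)\big),\tag{3}$$
$$\min\{1,c_l^*(b)\}\le C\big(\rho_l+\log(2d)\,\phi_l(b)^{2/3}(d/m)^{1/6}\big).\tag{4}$$

The tuning uses $b$, but validity does not depend on whether $\|\mu\|\le b$ is true. For $m\le d$, the last term in Eq. (4) is the baseline radius times $b^{(l-2)/(3l-3)}$, up to a logarithm. So when $l>2$, a polynomially small bias gives a polynomial saving in every norm.

### 3.4 Lower Bounds

For $l\ge2$, put $\psi_l(b)=\min\{\sqrt{d/m},\ \rho_l+\phi_l(b)\}$.

**Theorem 3.** *Consider the $\ell_1$ norm. There is an absolute constant $c_0>0$ such that the following holds. For all $l>1$ and $\eta>0$, all $d\ge d_0(l,\eta)$ and all $m$,*
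$$c_l^*(0)\ge\min\{c_0,\ d^{-\eta}\rho_l\}.$$
*If $l\ge4$, then $c_l^*(0)\ge c_0\min\{1,\rho_l\}$. If $l\ge2$ and $0<b\le1$, then*
$$c_l^*(b)\ge\min\{c_0,\ d^{-\eta}\psi_l(b)\}.$$

The idea is as follows. A coordinate with a small bias can be made unbiased by adding a rare, large residual of the opposite sign. Adding it at twice the rate reverses the bias. A biased coordinate and its reversed copy together look like two unbiased coordinates, up to a second difference.

We imitate that second difference by a much smaller number of coordinates with a much larger bias, and then repeat the construction on those. After a bounded number of rounds, the expected number of coordinates left to repair is $o(1)$.

### 3.5 Rate Comparison

**Corollary 1.** *In every norm and for every $l>1$, $\min\{1,c_l^*(0)\}\le C\rho_l$. In the $\ell_1$ norm, for $l\ge2$ and $0<b\le1$,*
$$\min\{1,c_l^*(b)\}\le C\sqrt{\log(2d)}\;\psi_l(b).$$

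By Theorem 3, both bounds are sharp in the $\ell_1$ norm up to a factor $d^{o(1)}$, whenever they are below a constant.

| Moments | Baseline radius | Radius with an unbiased control variate | Samples for constant radius |
|---|---|---|---|
| $1<l\le2$ | $(d/m)^{1-1/l}$ | $(d/m)^{1-1/l}$ | $d$ |
| $2<l<4$ | $\sqrt{d/m}$ | $d^{1/4}m^{-1/2}+d^{1/2}m^{-1+1/l}$ | $d^{l/(2l-2)}$ |
| $l\ge4$, sub-Gaussian or bounded | $\sqrt{d/m}$ | $d^{1/4}m^{-1/2}+d^{1/2}m^{-3/4}$ | $d^{2/3}$ |

*Table 1: Optimal rates in the worst $d$-dimensional norm. The last row is sharp up to constants, and the others up to $d^{o(1)}$. Particular norms can be easier.*

## 4 Related Work

For scalar means, the large-sample weakness noted by Zhao et al. has been overcome. Gaffke's interval for bounded data is valid (Vlassis and Thomas, 2026) and asymptotically efficient (Ming et al., 2026). Ramdas and Martinez-Taboada (2026) treat unbounded data, including ellipsoids that attain the chi-square limit. Those ellipsoids, like the sets of prediction-powered inference (Angelopoulos et al., 2023), gain from a small residual variance. Our gain is in the power of $d$, and it persists when the residuals are large. Lugosi and Mendelson (2019) and Aden-Ali et al. (2026) study point estimation with heavy tails in non-Euclidean norms.

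Adaptive confidence balls are closely tied to testing (Cai and Low, 2006; Robins and van der Vaart, 2006), and steps 3 and 4 follow the sample splitting of the latter paper. Blanchard and Fermanian (2021) test means with unknown covariance in Hilbert norms, for Gaussian or bounded data. Statistics like $T$ appear in Diakonikolas, Kane and Pensia (2022). Ridge whitening is used in kernel tests (Harchaoui, Bach and Moulines, 2007; Hagrass, Sriperumbudur and Li, 2022). Here it plays the role that flattening plays for discrete distributions (Diakonikolas and Kane, 2016).

We use the lower bound of Chan et al. (2014) for the last row of Table 1. The cost of bias in $\ell_1$ testing is known for discrete distributions (Canonne et al., 2022) and for Gaussian noise (Kania et al., 2025). The function $\phi_l$ has the same form as those rates in the limit $l\to\infty$. Moment matching is classical (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). To our knowledge, the bounds for all norms, the dependence on $l$ and the cascade construction are new.

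## 5 Applications

**Certifying regression performance.** Let $\xi$ be the scalar error of a regressor and $U\in\{1,\dots,d\}$ a subgroup label. For $Z=\xi e_U$, the norm $\|\mu\|_1$ is the average absolute bias over subgroups. All hard instances for $b=0$ in Theorem 3 have this form. Table 1 therefore gives the optimal cost of this audit under $\mathbb E|\xi|^l\le1$. With four moments, most subgroups need never be sampled. With only two, $d^{1-o(1)}$ labels are necessary.

**Two-sample testing.** Let $\mathcal F$ be any class of functions bounded by one that spans a $d$-dimensional space. Take $K$ to be its closed symmetric convex hull, and $Z$ the difference of the evaluation functionals at two sample points. Theorem 1 then distinguishes $P=P'$ from $\sup_{f\in\mathcal F}|Pf-P'f|\ge r$ using $O(d^{2/3}r^{-4/3}+d^{1/2}r^{-2})$ samples.

## 6 Conclusion

An unbiased control variate lowers the power of the dimension in every norm if and only if more than two moments are bounded. The benefit saturates at four moments.

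Several gaps remain. Our optimality statements are for a fixed confidence level, and for $l<4$ they lose a factor $d^{o(1)}$. For biased control variates, we do not know whether some norm is polynomially harder than $\ell_1$. We have not optimized constants or run experiments, and the algorithm assumes that John's ellipsoid of the norm is available.

## 7 Proofs

### 7.1 Proof of Proposition 1

**Lemma 1.** *Let $\xi_1,\dots,\xi_n,\xi_1',\dots,\xi_n'$ be i.i.d. bounded Euclidean vectors. Put $a=|\mathbb E\xi_1|^2$, $H=\mathbb E\langle\xi_1,\xi_1'\rangle^2$ and $T=\langle\bar\xi,\bar\xi'\rangle$. Then $\mathbb ET^2\le(a+\sqrt H/n)^2$. With probability at least $1-\delta$,*
$$a\le\max\{2T,\ \gamma\sqrt H/n\}.$$

*Proof.* Let $x=\mathbb E\xi_1$ and $S=\operatorname{Cov}\xi_1$. Then $\|S\|_F\le\|\mathbb E\xi_1\xi_1^\top\|_F=\sqrt H$. We have $\mathbb ET=a$ and
$$\operatorname{Var}T=\frac{2x^\top Sx}n+\frac{\|S\|_F^2}{n^2}\le\frac{2a\sqrt H}n+\frac H{n^2}.$$
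If $a>\gamma\sqrt H/n$, Chebyshev's inequality gives $\Pr[T<a/2]\le12/\gamma=\delta$. ∎

Break ties with independent uniform labels, and condition on the length and label of the $k$-th longest residual. Let $B$ be the event that a fresh residual ranks below this threshold, and let $p=\Pr[B]$. By the Markov property of order statistics, the retained residuals are conditionally i.i.d. from the law $Q$ of $Z$ given $B$. Write $\tilde\mu$ and $\Sigma$ for the mean and covariance of $Q$.

Unconditionally, $1-p\sim\mathrm{Beta}(k,m-k+1)$. Hence
$$\mathbb E[1-p]\le k/m,\qquad\mathbb E[1/p]=\frac m{m-k}\le2.\tag{5}$$
By Markov's inequality, $\epsilon\le k/(\delta m)$ and $1-\epsilon\ge\delta/2$.

We use four events, each of which fails with probability at most $\delta$.

The first is $p\ge1-\epsilon$. On it, $\|\mu-\tilde\mu\|\le s(\epsilon)$.

Choose $v\in K$ with $\langle v,\tilde\mu\rangle=\|\tilde\mu\|$. It depends only on the threshold, and $\mathbb E_Q[v^\top\hat\Sigma v]=v^\top\Sigma v\le\sigma^2/p$. Also $v^\top\hat\Sigma v\le\frac1{2n}\sum_i\|\Delta_i\|^2$ always. Given the first event, Markov's inequality therefore yields the second event, $v^\top\hat\Sigma v\le\lambda$. On it, $v^\top A^{-1}v\le|v|^2+1\le2$.

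Now condition on the first three blocks. Let $\xi=A^{1/2}(X-\theta)$ with $X\sim Q$, and define $a$ and $H$ as in Lemma 1, so that
$$a=|\tilde\mu-\theta|_A^2.$$
The third event is $a\le\max\{2T,\gamma\sqrt H/n\}$.

The point $\theta$ is a projection onto a convex set containing $0$, so $|\theta|_A\le|\bar X^3|_A\le R$. Thus $|q_{ij}|\le4R^2$. Apply Lemma 1 to $\xi\otimes\xi$, for which the roles of $a,T,H$ are played by $H$, $\hat H$ and $\mathbb Eq_{11}^4\le16R^4H$. This gives the fourth event,
$$\sqrt H\le\max\big\{\sqrt{2\hat H},\ 4\gamma R^2/n\big\}.$$

The last two events imply $a\le\hat a$. By Cauchy–Schwarz,
$$\|\mu\|\le s(\epsilon)+\langle v,\theta\rangle+\langle v,\tilde\mu-\theta\rangle\le s(\epsilon)+\|\theta\|+\sqrt{2a}\le c.\qquad∎$$

### 7.2 Proof of Theorem 1

Write $W\lesssim W'$ if for every $\alpha>0$ there is a constant $C(\alpha,\zeta)$ with $\Pr[W>C(\alpha,\zeta)W']\le\alpha$. This relation is preserved by sums and products. A nonnegative variable is $\lesssim$ any of its conditional expectations.

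We first allow any $k$ and $\beta$. Let $j=\min\{l,4\}$, and note that $n\ge m/20$. By Eq. (2) and Jensen's inequality, $\mathbb E|Z|^j\le d^{j/2}\tau^j$. Since $R^j\le\sum_i|Z_i|^j$,
$$R\lesssim\tau\sqrt d\,m^{1/j}.$$
We also have $\lambda\lesssim\tau^2$. If $\sigma\le\tau$, this follows from $1-\epsilon\ge\delta/2$. Otherwise it follows from $\mathbb E_Q\|\Delta_1\|^2\le4\tau^2/p$ and Eq. (5).

Since $A\preceq I$ and $A^{1/2}\hat\Sigma A^{1/2}\preceq\lambda I$,
$$\sqrt H\le a+\|A^{1/2}\Sigma A^{1/2}\|_F\le a+\lambda\sqrt d+\|\Sigma-\hat\Sigma\|_F.$$
The matrix $\hat\Sigma$ is an average of $n$ independent matrices with mean $\Sigma$, so
$$\mathbb E_Q\|\Sigma-\hat\Sigma\|_F^2\le\frac{4\,\mathbb E_Q|X|^4}n\le\frac{4R^{4-j}d^{j/2}\tau^j}{pn}\lesssim\tau^4d^2m^{4/j-2}.$$
Lemma 1 gives $|T|\lesssim a+\sqrt H/n$, and $\hat H\lesssim H$. Combining these bounds,
$$\hat a\lesssim a+\frac{\tau^2\sqrt d}m+\tau^2d\,m^{2/j-2}\le a+\tau^2\rho_l^2.\tag{6}$$

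Now take $k=1$ and $\beta=0$. Then $\epsilon=1-\delta^{1/m}\le\log(1/\delta)/m$. Since $Z\in\mathcal P_l(2\tau)$, Eqs. (1), (2) and (5) give
$$\sqrt a\le|\tilde\mu|\le|\mu|+2\tau\sqrt d\,\frac{(1-p)^{1-1/l}}p\lesssim|\mu|+\tau\rho_l.$$
Substituting this into Eq. (6) completes the proof. ∎

### 7.3 Proof of Theorem 2

We use the matrix Chernoff bounds (Tropp, 2015, Theorem 5.1.1). If $M$ is a sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $L$, then
$$\mathbb E\lambda_{\max}(M)\le2\lambda_{\max}(\mathbb EM)+L\log d.$$
If moreover $\mathbb EM=I$, then $\Pr[\lambda_{\min}(M)\le1/2]\le d\,e^{-1/(8L)}$.

**Proof of Eq. (3).** Run the algorithm with $\sigma=1$, with $s$ from Eq. (1), and with
$$k=\lceil mb^{l/(l-1)}/4\rceil,\qquad\beta=b+s(\epsilon).$$
Since $mb^{l/(l-1)}\ge1$, the bounds after Eq. (5) give $\beta\le Cb$.

Suppose $\|\mu\|\le b$. Then Eq. (6) holds with $\tau=2$, and it remains to bound $a$. From $kR^l\le\sum_i|Z_i|^l$ we get
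$$R\lesssim\sqrt d\,b^{-1/(l-1)}.$$
With probability at least $1-\delta$ we have $\|\tilde\mu\|\le\beta$. In that case, the optimality of the projection $\theta$ gives
$$a\le\langle A(\bar X^3-\tilde\mu),\theta-\tilde\mu\rangle\le2\beta\,\|A(\bar X^3-\tilde\mu)\|_*.\tag{7}$$

If $R=0$ then $a=0$, so assume $R>0$. For $\alpha\in(0,1)$ let $\kappa=16R^2\log(d/\alpha)/n$. The matrix
$$(\Sigma+\kappa I)^{-1/2}(\hat\Sigma+\kappa I)(\Sigma+\kappa I)^{-1/2}$$
has mean $I$. After cutting its deterministic part into small pieces, it is a sum of independent terms of norm at most $2R^2/(n\kappa)$. So with probability at least $1-\alpha$ we have $\Sigma\preceq2\hat\Sigma+\kappa I$, and hence $A^{1/2}\Sigma A^{1/2}\preceq(2\lambda+\kappa)I$.

Condition on the first two blocks. Let $x_i=X_i^3-\tilde\mu$ and $\Omega=\lambda_{\max}\big(\frac1n\sum_iA^{1/2}x_ix_i^\top A^{1/2}\big)$. The first Chernoff bound gives
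$$\mathbb E\Omega\lesssim1+R^2\log(2d)/m.$$
Let $g_i$ be independent standard Gaussians. Given the $x_i$, the vector $n^{-1/2}\sum_ig_iAx_i$ is Gaussian with covariance at most $\Omega A\preceq\Omega I$. The expected norm of a centered Gaussian vector is monotone in its covariance. Symmetrization therefore gives
$$\mathbb E\|A(\bar X^3-\tilde\mu)\|_*\le\frac{\sqrt{2\pi}}n\,\mathbb E\Big\|\sum_ig_iAx_i\Big\|_*\le\sqrt{\frac{2\pi\,\mathbb E\Omega}n}\;\mathbb E\|G\|_*.\tag{8}$$
By Eqs. (7) and (8), on the event $\|\tilde\mu\|\le\beta$,
$$a\lesssim b\,w\sqrt d\,\Big(\frac1{\sqrt m}+\frac{R\sqrt{\log(2d)}}m\Big)\lesssim w\sqrt{\log(2d)}\;\phi_l(b)^2.$$
Together with Eq. (6), this proves Eq. (3).

**Proof of Eq. (4).** We change the geometry so that $w$ becomes small. By the theorem of Lewis, Figiel–Tomczak-Jaegermann and Pisier (Pisier, 1989, Chapter 3), there is a positive definite $F$ with
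$$\mathbb E\|FG\|_*\cdot\mathbb E\|F^{-1}G\|\le Cd\log(2d).$$
Fix $1\le h\le m/C$, and scale $F$ so that $\mathbb E\|F^{-1}G\|$ is a small constant times $\sqrt h$. This quantity is the Gaussian width of $F^{-1}K$. By Sudakov's inequality, there is a set $\mathcal N\subset K$ of at most $e^h$ points such that each $v\in K$ has some $u\in\mathcal N$ with $|F^{-1}(v-u)|\le1$.

Run the algorithm as above with $\zeta=0.05$, but with
$$A=(I+F^{-2}+\hat\Sigma/\lambda)^{-1}.$$
Also compute a median of means estimate $\hat\mu_u$ of $\langle u,\mu\rangle$ for each $u\in\mathcal N$. With probability $0.99$, all these errors are at most $r_1=C\sqrt{h/m}$. Output the radius
$$c=\max_{u\in\mathcal N}\hat\mu_u+r_1+2s(\epsilon)+2\|\theta\|+3\sqrt{\hat a}.$$

To see validity, take $v$ as in Proposition 1, let $u$ be its approximant, and put $f=v-u\in2K$. Apply the second event to $f/2$ in place of $v$. Then $f^\top A^{-1}f\le4+1+4=9$, so
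$$\|\mu\|\le s(\epsilon)+\langle u,\tilde\mu\rangle+\langle f,\tilde\mu\rangle\le2s(\epsilon)+\langle u,\mu\rangle+2\|\theta\|+3\sqrt a\le c.$$

For the size, Eq. (6) used only $A\preceq I$ and $A^{1/2}\hat\Sigma A^{1/2}\preceq\lambda I$, and both still hold. Since now $A\preceq F^2$, we may replace $\mathbb E\|G\|_*$ in Eq. (8) by $\mathbb E\|FG\|_*\le Cd\log(2d)/\sqrt h$. Therefore
$$c_l^*(b)\le C\big(b+\rho_l+\sqrt{h/m}+\log(2d)\,(d/h)^{1/4}\phi_l(b)\big).$$

Put $r=\phi_l(b)^{2/3}(d/m)^{1/6}$ and $h=\lceil mr^2\rceil$. If $h>m/C$, then $r+\rho_l$ exceeds a constant and Eq. (4) is trivial. If $b>\sqrt{d/m}$, then $r\ge\sqrt{d/m}$ and the baseline suffices. Otherwise $b\le r$, and the last display gives Eq. (4). ∎

### 7.4 Proof of Theorem 3

We use the standard coordinates of $\ell_1$ and take $\tilde Y=0$. Write $[x]$ for the point mass at $x$. For a signed measure $\omega=\omega^+-\omega^-$, write $\|\omega\|$ for its total variation norm. Assume $\eta\le1$ and set
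$$\Gamma=d^{\eta/5},\qquad D=\lceil\log d\rceil,\qquad\Lambda=4D^4.$$
All $o(\cdot)$ terms are as $d\to\infty$, uniformly in $m$ and $b$.

**Lemma 2.** *Let $P_0,P_1$ be random distributions with means $\mu_0,\mu_1$. Suppose that each of the following events has probability at least $0.99$:*
$$\{P_0\in\mathcal P_l(1),\ \|\mu_0\|\le\min(b,r/2)\},\qquad\{P_1\in\mathcal P_l(1),\ \|\mu_1\|\ge r\}.$$
*If the two mixture laws of $m$ samples are within total variation distance $0.1$, then $c_l^*(b)\ge r/4$.*

*Proof.* Suppose an algorithm achieves a radius below $r/4$. The event $\{c<r/4,\ \|\hat\mu\|\le3r/4\}$ has probability at least $0.79$ under the first mixture. When $\|\mu\|\ge r$ it implies a coverage failure, so it has probability at most $0.11$ under the second. This is a contradiction. ∎

**Lemma 3.** *For $0\le u\le1/2$ there is a finitely supported signed measure $\kappa_u$ on $[0,1]$ with $\|\kappa_u\|\le\Lambda u^2$, such that $[0]-2[u]+[2u]-\kappa_u$ annihilates all polynomials of degree at most $D$.*

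*Proof.* For such a polynomial $f$, Markov's inequality for derivatives gives
$$|f(0)-2f(u)+f(2u)|\le u^2\sup_{[0,1]}|f''|\le4D^4u^2\sup_{[0,1]}|f|.$$
The dual unit ball of this finite-dimensional space of polynomials is the convex hull of the signed point evaluations. ∎

**Lemma 4 (Cascade).** *Let $l\ge2$, and let $V\ge1$ satisfy $m/d\le V^l\le m$. Put*
$$r=\min\Big\{0.01,\ \Gamma^{-2}\sqrt{d/(mV^{l-2})}\Big\}.$$
*For large $d$ there are random distributions $P_0,P_1$ whose $m$-sample mixtures are within total variation distance $0.1$, and which satisfy the following with probability at least $0.99$:*

1. *Both have $\mathbb E\|Z\|^l\le1$.*
2. *$\|\mu_1\|\ge r/180$ and $\|\mu_0\|\le\min\{V^{1-l},r/360\}$.*
3. *If $V^l=m$, then $\mu_0=0$.*

*Proof.*

**Model.** A *type* is a finitely supported nonnegative measure $t$ on $\{x\in\mathbb R:|x|\ge1\}$. Its bias is $y(t)=\int x\,dt$ and its cost is $\chi(t)=\int|x|^l\,dt\ge\|t\|$.

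Let $N=10m$. Given types $t_1,\dots,t_d$, let $P$ give weight $t_j(\{x\})$ to the vector $xe_j$ and weight $N$ to $0$, normalized to total mass one. Then
$$\mathbb E\|Z\|^l\le\frac{\sum_j\chi(t_j)}N,\qquad\|\mu\|=\frac{\sum_j|y(t_j)|}{N+\sum_j\|t_j\|}.\tag{9}$$
We obtain $P_0$ and $P_1$ by drawing the types i.i.d. from priors $\pi^0$ and $\pi^1$.

**Scales.** Put $V_0=rm/d$, $V_1=\max\{1,\Gamma V_0\}$ and $V_i=\Gamma^{i-1}V_1$. By the definition of $r$,
$$(d/m)\,V_0^2\,V^{l-2}\le\Gamma^{-4}.\tag{10}$$
Since $m/d\le V^l$, this gives $V_0\le V/\Gamma^2$, and so $V_1\le V$. Let $L$ be the last index with $V_L\le V$.

If $r=0.01$, then $d\ge m\ge V^2$ for large $d$, so $V/V_1\le\sqrt d$. Otherwise
$$V/V_1\le V/(\Gamma V_0)=\Gamma\sqrt{dV^l/m}\le\Gamma\sqrt d.$$
In both cases $L\le2+5/(2\eta)$. Hence $L\Lambda^L=o(\Gamma)$.

**Recursion.** Let $t_*=(V_0/V_1)[V_1]$, which has bias $V_0$. Start from the measure $\omega_0=\frac18[t_*]$ on types.

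Suppose $\omega_{i-1}$ is a finitely supported signed measure on types with $|y|\le V_{i-1}$. For a type $t$ in its support, put $u=u(t)=|y(t)|/V_i\le1/\Gamma$. For $0\le g\le1$, put
$$t^g=t+g\,[-\operatorname{sign}(y(t))\,V_i],$$
with $\operatorname{sign}(0)=1$. Then $y(t^u)=0$ and $|y(t^g)|\le V_i$. Define
$$\pi_i^0=2\int[t^u]\,d\omega_{i-1}^+(t),\qquad\pi_i^1=\omega_{i-1}^-+\int[t^{2u}]\,d\omega_{i-1}^+(t),$$
$$\omega_i=\iint[t^g]\,d\kappa_u(g)\,d\omega_{i-1}^+(t).$$
Both $\pi_i^0$ and $\pi_i^1$ are nonnegative, and $\pi_i^0$ is supported on unbiased types. Moreover,
$$\omega_{i-1}-\pi_i^0+\pi_i^1-\omega_i=\int\Big([t^0]-2[t^u]+[t^{2u}]-\int[t^g]\,d\kappa_u(g)\Big)\,d\omega_{i-1}^+(t).\tag{11}$$
Lemma 3 gives $\|\omega_i\|\le\Lambda(V_{i-1}/V_i)^2\|\omega_{i-1}\|$. So for large $d$,
$$\|\omega_i\|\,V_i^2\le\Lambda^iV_0^2,\qquad\|\omega_i\|\le2^{-i}/8.\tag{12}$$

Finally, set
$$\pi^0=\sum_{i=1}^L\pi_i^0+\omega_L^+,\qquad\pi^1=\omega_0+\sum_{i=1}^L\pi_i^1+\omega_L^-.$$
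The difference $\pi^1-\pi^0$ is the sum of Eq. (11) over $i$, so the two measures have equal mass. By Eq. (12), this mass is at most $1/2$. Complete both to probability measures by adding mass at the zero type.

**Indistinguishability.** Given the types, observe a Poisson process with intensity $t_j$ on each coordinate $j$, together with an independent $\mathrm{Poi}(N)$ number of zeros. Let $\Phi(t)$ be the law of the process with intensity $t$, and extend $\Phi$ linearly to signed measures on types.

The law $\Phi(t^g)$ arises from $\Phi(t)$ by adding $\mathrm{Poi}(g)$ copies of one point. Differentiating $\mathrm{Poi}(g)$ in $g$ applies a shift minus the identity. So the $(D+1)$-th derivative of $g\mapsto\Phi(t^g)$ has norm at most $2^{D+1}$. Taylor's formula, Lemma 3 and Eq. (11) give
$$\|\Phi(\pi^1)-\Phi(\pi^0)\|\le(4+\Lambda)\frac{2^{D+1}}{(D+1)!}=o(1/d).$$
The coordinates are independent under each mixture, so the two Poisson experiments are at distance $o(1)$.

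Given the types and the number of points, the points in random order are i.i.d. from $P$. There are at least $m$ of them with probability at least $0.99$. Hence the $m$-sample mixtures are within distance $0.02+o(1)$.

**Moments.** By induction, types in the support of $\omega_{i-1}$ cost at most $V_{i-1}V_i^{l-1}$. Indeed, this holds for $t_*$. If it holds for $\omega_{i-1}$, then types in $\omega_i$ cost at most $2V_i^l\le V_iV_{i+1}^{l-1}$.

Types in $\pi_i^0$ and $\pi_i^1$ therefore cost at most $3V_{i-1}V_i^{l-1}$, and each of these measures has mass at most $2\|\omega_{i-1}\|$. By Eq. (12), the contributions to the expected cost under either prior are at most:

- $V_0V_1^{l-1}\le V_0+\Gamma V_0^2V^{l-2}$ from $\omega_0$ and round $1$;
- $6\Gamma\Lambda^LV_0^2V^{l-2}$ from each round $i\ge2$;
- $2\Lambda^LV_0^2V^{l-2}$ from $\omega_L$.

Using Eq. (10),
$$\frac1m\,\mathbb E\sum_j\chi(t_j)\le r+6L\Lambda^L\Gamma^{-3}\le0.01+o(1).$$
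So $\sum_j\chi(t_j)\le N$ with probability at least $0.999-o(1)$. By Eq. (9), this proves claim 1.

**Means.** Under $\pi^1$, at least $d/9$ coordinates have type $t_*$ with probability $1-o(1)$. Eq. (9) then gives $\|\mu_1\|\ge dV_0/(18N)=r/180$.

Under $\pi^0$, only the types from $\omega_L^+$ can be biased. Hence
$$\mathbb E\|\mu_0\|\le\frac dm\,\|\omega_L\|\,V_L\le\frac dm\cdot\frac{\Lambda^LV_0^2}{V_L}.$$
This is $o(r)$ because $V_L\ge\Gamma V_0$. It is $o(V^{1-l})$ because of Eq. (10) and $V_L>V/\Gamma$. Markov's inequality gives claim 2. In the same way,
$$\Pr[\mu_0\ne0]\le d\,\|\omega_L\|\le\Lambda^L\Gamma^{-2}\,m/V^l,$$
which gives claim 3. ∎

Dividing $Z$ by $2$ places the distributions of Lemma 4 in $\mathcal P_l(1)$. Lemma 2 then gives
$$c_l^*(V^{1-l})\ge r/1440,\qquad\text{and}\qquad c_l^*(0)\ge r/1440\ \text{ if }V^l=m.\tag{13}$$

**Unbiased case, $l\ge2$.** Chan et al. (2014) show the following for distributions $P,P'$ on $d$ points and $r$ below an absolute constant. Distinguishing $P=P'$ from $\|P-P'\|_1\ge r$, with success probability $2/3$, requires $\Omega(d^{2/3}r^{-4/3}+d^{1/2}r^{-2})$ samples.

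Draw $U\sim P$ and $U'\sim P'$, and let $Z$ be $e_U/2$ or $-e_{U'}/2$ according to a fair coin. Then $Z\in\mathcal P_l(1)$ and $\mu=(P-P')/4$. As in Lemma 2, a radius below $r/16$ would give such a test. So $c_l^*(0)\ge c_0\min\{1,\rho_4\}$.

This settles $l\ge4$, and it supplies the term $d^{1/4}m^{-1/2}$ for $2\le l<4$. The term $d^{1/2}m^{-1+1/l}$ follows from Eq. (13) with $V^l=m$.

**Unbiased case, $l<2$.** Use the priors of Lemma 4 with exponent $2$, sample size $m_0=\lfloor d/\Gamma^4\rfloor$ and $V^2=m_0$. Here $r=0.01$.

For $m\ge m_0$, change the weight at zero to $N=10m$ and multiply $Z$ by $(m/m_0)^{1/l}$. The indistinguishability argument is unchanged. Since $|x|^l\le x^2$ on the support of every type, we still have $\mathbb E\|Z\|^l\le1$. Also $\mu_0=0$ and $\|\mu_1\|\ge(m_0/m)^{1-1/l}\,r/180$. Lemma 2 applied to $Z/2$ gives the claim. For $m<m_0$, use that $c_l^*(0)$ is nonincreasing in $m$.

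**Biased case.** Since $c_l^*(b)\ge c_l^*(0)$, it remains to treat the two terms of $\phi_l(b)^2$.

For the second term, suppose $m^{-1+1/l}\le b\le(d/m)^{1-1/l}$. Then Eq. (13) applies with $V=b^{-1/(l-1)}$ and gives the required bound. For smaller $b$, the second term is at most $\rho_l^2$. For larger $b$ we have $m>d$ and $b^{1/(l-1)}\ge\sqrt{d/m}$, so it is at most the first term.

For the first term, let $Z=\mu+G/\sqrt d$, which lies in $\mathcal P_l(\sqrt l)$. Write $\mu_j=g_j/\sqrt{dm}$. A sufficient statistic consists of independent $N(g_j,1)$ variables. Put
$$u=\Gamma^{-1}\min\{1,\ (b\sqrt{m/d})^{1/2}\},$$
and let $\kappa$ be $\kappa_u$ translated by $-u$. Draw the $g_j$ i.i.d. from
$$\tfrac14\big(2[0]+\kappa^+\big)\qquad\text{or}\qquad\tfrac14\big([-u]+[u]+\kappa^-\big),$$
each completed to a probability measure by mass at $0$.

These priors are supported on $[-1,1]$ and share their first $D$ moments. The $(D+1)$-th derivative of the Gaussian density has $L^1$ norm at most $\sqrt{(D+1)!}$. By Taylor's formula, the two mixtures are within distance $O\big(d/\sqrt{(D+1)!}\big)=o(1)$.

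Under the first prior, $\mathbb E\|\mu\|\le\Lambda u^2\sqrt{d/m}$, which is both $o(b)$ and $o(u\sqrt{d/m})$. Under the second, $\|\mu\|\ge\frac13u\sqrt{d/m}$ with probability $1-o(1)$. Lemma 2 applied to $Z/\sqrt l$ gives
$$c_l^*(b)\ge\frac{\min\{\sqrt{d/m},\ b^{1/2}(d/m)^{1/4}\}}{12\sqrt l\;\Gamma}.$$
Taking the largest of these lower bounds proves the theorem, since $d^\eta=\Gamma^5$ absorbs all the losses for large $d$. ∎

### 7.5 Proof of Corollary 1

For $l\ge2$, the first claim follows from Proposition 1 and Theorem 1. For $l<2$ it follows from Section 2.1. For the sample sizes not covered by those results, the claimed bounds exceed a constant and there is nothing to prove.

In John's coordinates, the $\ell_1$ norm is $\|x\|=d^{-1/2}\sum_j|x_j|$. Hence $w=\mathbb E\max_j|G_j|\le\sqrt{2\log(2d)}$.

If $b>\sqrt{d/m}$, then $\psi_l(b)=\sqrt{d/m}$ and the baseline suffices. Otherwise $b\le\phi_l(b)$. Apply Eq. (3) with $\max\{b,m^{-1+1/l}\}$ in place of $b$. Both $m^{-1+1/l}$ and $\phi_l(m^{-1+1/l})$ are at most $\rho_l$, so
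$$c_l^*(b)\le C\sqrt{\log(2d)}\,\big(\rho_l+\phi_l(b)\big).$$
Taking the better of this bound and the baseline proves the second claim. ∎
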